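\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Gr}[1]{\mathsf{#1}}
\newcommand{\CGr}[1]{\overline{\mathsf{#1}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SRG}{\mathsf{srg}}

\begin{document}

\title{\huge{A Short Proof of the Eigenvalue Bounds on the\\
Lov\'{a}sz $\theta$-Function of Regular Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
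For a regular graph that is neither complete nor empty, a result of Sason, building on
work of Lov\'{a}sz, bounds the $\theta$-functions of the graph and its complement from
both sides in terms of the second-largest and smallest eigenvalues. It also asserts
equality for strongly regular graphs and under certain transitivity assumptions.
This paper proves the four bounds and all these equality statements in about one page,
starting from the definition of $\theta$ and citing no property of that function.
The proof applies one lemma, on Gram matrices with constant row sums, to two explicit
matrices. It uses no semidefinite programming, no averaging over automorphisms, and no
formula for the eigenvalues of a strongly regular graph, and a single computation covers
all the cases of equality. The closed form of $\theta$ for strongly regular graphs, and
Sason's eigenvalue characterization of these graphs among the non-complete and non-empty
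regular graphs, follow in a few more lines.
\end{abstract}

\section{Introduction}
\label{section: introduction}

The $\theta$-function was introduced by Lov\'{a}sz \cite{Lovasz79} as an upper bound on the
Shannon capacity of a graph \cite{Shannon56}. For a non-empty regular graph, Lov\'{a}sz showed
that $\theta$ is at most Hoffman's ratio bound (see \cite{Haemers21} for its history),
with equality if the graph is edge-transitive. The key result of Sason's paper
\cite[Proposition~1]{Sason23} adds a lower bound in terms of the second-largest eigenvalue,
gives the corresponding bounds for the complement, and provides sufficient conditions
for equality in each of the four bounds. That result underlies the applications in
\cite{Sason23}, and it also serves in later work such as \cite{KrupnikSB26,Sason24}.

The literature offers two routes to it. The proof in \cite{Sason23} quotes Corollary~2 and
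Theorems~8 and~9 of \cite{Lovasz79}. The latter two rest on reformulations of $\theta$ as a
pair of dual optimization problems, and on averaging optimal solutions over the automorphism
group. Strongly regular graphs are then handled separately, by substituting their
eigenvalues into the bounds and using the relation among their parameters.

The second route is the shortest that we know of, and the closest to this paper.
Godsil, Roberson, \v{S}\'{a}mal and Severini \cite[Section~5]{GodsilRSS16}, following
notes of Godsil, determine $\theta$ of the complement of a 1-walk-regular graph, i.e.,
a graph for which every power of the adjacency matrix is constant both on the diagonal
and on the edges. They exhibit solutions of a semidefinite program and of its dual, one of
them a multiple of the projection onto the eigenspace of the smallest eigenvalue (see also
\cite[Section~5]{Roberson19}). An edge-transitive graph need not be 1-walk-regular, so
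these graphs are split into a vertex-transitive case and a bipartite case. Passing from
the complement to the graph itself takes a further result: either Corollary~2 and
the inequality in Theorem~9 of \cite{Lovasz79}, or, for 1-walk-regular graphs,
\cite[Corollary~10]{SilvaCGR19}.

The present proof keeps the two matrices of the second route, up to scaling and the addition
of the all-ones matrix, and dispenses with the theory around them. This is done as follows:
\begin{enumerate}[(1)]
\item Both matrices are written as Gram matrices of orthonormal representations with
\emph{constant row sums}, one for the graph and one for its complement. Any such matrix
bounds both $\theta$-functions directly from the definition (Lemma~\ref{lemma: row sums}).
The first matrix gives the bounds, and the second gives the reverse inequalities.
No reformulation of $\theta$ is needed, nor a separate passage between a graph and its complement.
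\item The diagonal of the second matrix is read off from the eigenvalue equation, in the
single line \eqref{eq: diagonal}. Hence, nothing has to be assumed about the diagonal.
Vertex-transitivity and the bipartite case disappear, and edge-transitive and strongly
regular graphs are treated together.
\end{enumerate}
The contribution is the proof; the statements are known. Remark~\ref{remark: credits}
gives the origin of each ingredient.

Section~\ref{section: preliminaries} fixes the notation. Section~\ref{section: results}
states the results, with remarks and examples, and Section~\ref{section: proofs} contains
their proofs.

\section{Preliminaries}
\label{section: preliminaries}

Graphs are finite, simple and undirected, with vertex set $\{1,\ldots,n\}$. A graph is
\emph{empty} if it has no edges, and $\CGr{G}$ is the complement of $\Gr{G}$.
We write $\mI$, $\mJ$ and $\one$ for the identity matrix, the all-ones matrix and the
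all-ones vector, and $\mM \succeq 0$ if $\mM$ is real, symmetric and positive semidefinite.
The linear algebra used here consists of the spectral theorem, the fact that every
$\mM \succeq 0$ is a Gram matrix, Bessel's inequality, and the identity
$(\vv{u} \otimes \vv{v})^{\T} (\vv{x} \otimes \vv{y}) = (\vv{u}^{\T} \vv{x}) (\vv{v}^{\T} \vv{y})$.

\begin{definition}[\cite{Lovasz79}]
\label{def: theta}
An \emph{orthonormal representation} of $\Gr{G}$ is a list of unit vectors
$\vv{u}_1, \ldots, \vv{u}_n$ in a Euclidean space, with $\vv{u}_i^{\T} \vv{u}_j = 0$
whenever $i$ and $j$ are distinct and non-adjacent. The \emph{Lov\'{a}sz $\theta$-function} is
\begin{equation}
\label{eq: theta}
\theta(\Gr{G}) \triangleq \min \, \max_{i} \, \frac{1}{(\vv{c}^{\T} \vv{u}_i)^2},
\end{equation}
the minimum being over all such representations and all unit vectors $\vv{c}$.
\end{definition}

We say that a matrix $\mM$ \emph{represents} $\Gr{G}$ if it is the Gram matrix of an
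orthonormal representation of $\Gr{G}$. Equivalently, $\mM \succeq 0$, its diagonal
entries are~1, and $M_{ij}=0$ for all distinct non-adjacent $i,j$. A symmetric matrix is
\emph{constant on the edges} of $\Gr{G}$ if its $(i,j)$ entry is the same for all edges $\{i,j\}$.

Let $\Gr{G}$ be $d$-regular and non-empty, with adjacency matrix $\mA$ and eigenvalues
$d = \lambda_1 \geq \lambda_2 \geq \ldots \geq \lambda_n$. Then $\mA \one = d \, \one$, and
$\lambda_n < 0$ because $\tr \mA = 0$. The \emph{Hoffman number} of $\Gr{G}$ is
\begin{equation}
\label{eq: h}
h(\Gr{G}) \triangleq 1 - \frac{d}{\lambda_n} > 1.
\end{equation}
Suppose that $\Gr{G}$ is also non-complete. The adjacency matrix $\mJ - \mI - \mA$ of $\CGr{G}$
has the eigenvalue $n-d-1>0$ on $\one$, and it acts as $-\mI-\mA$ on $\one^{\perp}$. Its smallest
eigenvalue is therefore $-1-\lambda_2 < 0$, and
\begin{equation}
\label{eq: h complement}
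h(\CGr{G}) = 1 + \frac{n-d-1}{1+\lambda_2} = \frac{n-d+\lambda_2}{1+\lambda_2}.
\end{equation}

A non-complete and non-empty $d$-regular graph is \emph{strongly regular}, with parameters
$\SRG(n,d,\lambda,\mu)$, if two distinct vertices have $\lambda$ common neighbors when they
are adjacent and $\mu$ otherwise. Connectivity is not required. In matrix form, the
definition reads
\begin{equation}
\label{eq: srg}
\mA^2 = d \, \mI + \lambda \mA + \mu \, (\mJ - \mI - \mA).
\end{equation}

\section{Theorems, Remarks and Examples}
\label{section: results}

\subsection{The bounds and sufficient conditions for equality}
\label{subsection: bounds}

\begin{proposition}
\label{prop: main}
Let $\Gr{G}$ be a $d$-regular graph on $n$ vertices, neither complete nor empty, with
second-largest eigenvalue $\lambda_2$ and smallest eigenvalue $\lambda_n$. Then
\begin{align}
\label{eq: bounds G}
\frac{n-d+\lambda_2}{1+\lambda_2} &\leq \theta(\Gr{G}) \leq -\frac{n \lambda_n}{d-\lambda_n}, \\[0.1cm]
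\label{eq: bounds complement}
1 - \frac{d}{\lambda_n} &\leq \theta(\CGr{G}) \leq \frac{n (1+\lambda_2)}{n-d+\lambda_2}.
\end{align}
Moreover:
\begin{enumerate}[(a)]
\item If $\Gr{G}$ is edge-transitive, then the two bounds involving $\lambda_n$ are attained.
\item If $\CGr{G}$ is edge-transitive, then the two bounds involving $\lambda_2$ are attained.
\item If $\Gr{G}$ is strongly regular, then all four bounds are attained.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{subsection: proof main}.
\end{IEEEproof}

\begin{remark}
Proposition~\ref{prop: main} contains every assertion of \cite[Proposition~1]{Sason23}.
In Items~(a) and~(b), that paper also assumes vertex-transitivity for equality in the
two lower bounds. The fact that this assumption can be dropped also follows from
\cite[Corollary~5.3]{GodsilRSS16}.
\end{remark}

\begin{remark}
\label{remark: credits}
The use of tensor products and Bessel's inequality in Lemma~\ref{lemma: row sums} is due to
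Lov\'{a}sz \cite[Lemma~4]{Lovasz79}. Up to scaling, the matrices $\mM$ and $\mP$ in
Section~\ref{subsection: proof main} are the dual and primal solutions in
\cite[Lemmas~5.1 and~5.2]{GodsilRSS16}. That constancy on the edges of a regular graph passes
to the diagonal is familiar from the study of walk-regularity (cf.\ \cite[Section~3.3]{DalfoDFGG11}),
and the matrix algebra in Step~3 is standard (see, e.g., \cite[Section~2]{Roberson19}).
None of these sources is relied on: all that is needed is proved below.
\end{remark}

\begin{example}
The Petersen graph has $n=10$, $d=3$, and distinct eigenvalues $3,1,-2$. The two matrices
of the proof are
\[
\mM = \mI + \tfrac12 \mA, \qquad \mN = \mI + \tfrac12 (\mJ - \mI - \mA).
\]
The first represents $\Gr{G}$ and has row sums $\tfrac52$, so Lemma~\ref{lemma: row sums}
gives $\theta(\Gr{G}) \leq 4$ and $\theta(\CGr{G}) \geq \tfrac52$. The second represents
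$\CGr{G}$ and has row sums~4, so the same lemma gives the two reverse inequalities.
\end{example}

\subsection{Consequences for strongly regular graphs}
\label{subsection: srg}

The first consequence is the closed form in \cite[Corollary~1]{Sason23}.

\begin{corollary}
\label{cor: closed form}
If $\Gr{G}$ is an $\SRG(n,d,\lambda,\mu)$ and $t \triangleq \sqrt{(\mu-\lambda)^2+4(d-\mu)}$, then
\begin{equation}
\label{eq: closed form}
\theta(\Gr{G}) = \frac{n \, (t+\mu-\lambda)}{2d+t+\mu-\lambda}, \qquad
\theta(\CGr{G}) = \frac{n}{\theta(\Gr{G})} = 1 + \frac{2d}{t+\mu-\lambda}.
\end{equation}
Both values are rational whenever $2d+(n-1)(\lambda-\mu) \neq 0$.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{subsubsection: proof closed form}.
\end{IEEEproof}

After clearing denominators, the second consequence is \cite[Corollary~2]{Sason23}.
In the form below it is \cite[Theorem~5.4]{AbiadBV25}, where it is proved by means of
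average numbers of common neighbors.

\begin{corollary}
\label{cor: characterization}
If $\Gr{G}$ is a regular graph on $n$ vertices, neither complete nor empty, then
$h(\Gr{G}) \, h(\CGr{G}) \leq n$, with equality exactly when $\Gr{G}$ is strongly regular.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{subsubsection: proof characterization}.
\end{IEEEproof}

\section{Proofs}
\label{section: proofs}

\subsection{Proof of Proposition~\ref{prop: main}}
\label{subsection: proof main}

The definition of $\theta$ enters only through the next lemma.

\begin{lemma}
\label{lemma: row sums}
If a graph $\Gr{H}$ on $n$ vertices is represented by a matrix whose row sums all equal
$\rho>0$, then
\[
\theta(\Gr{H}) \leq \frac{n}{\rho}, \qquad \theta(\CGr{H}) \geq \rho.
\]
\end{lemma}
\begin{IEEEproof}
Let the matrix be the Gram matrix of $\vv{u}_1, \ldots, \vv{u}_n$, and let
$\vv{w} = \sum_i \vv{u}_i$. Then $\vv{w}^{\T} \vv{u}_i = \rho$ and $\|\vv{w}\|^2 = n \rho$.
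The unit vector $\vv{c} = \vv{w}/\|\vv{w}\|$ thus satisfies
$(\vv{c}^{\T} \vv{u}_i)^2 = \rho/n$ for all $i$, which gives the first inequality.

Let $\vv{v}_1, \ldots, \vv{v}_n$ be any orthonormal representation of $\CGr{H}$, and let $\vv{b}$
be any unit vector in the same space. Two distinct vertices are non-adjacent in $\Gr{H}$ or in
$\CGr{H}$, so the vectors $\vv{u}_i \otimes \vv{v}_i$ are orthonormal. Bessel's inequality for
$\vv{c} \otimes \vv{b}$ gives
\[
1 \geq \sum_{i=1}^n (\vv{c}^{\T} \vv{u}_i)^2 \, (\vv{b}^{\T} \vv{v}_i)^2
\geq \rho \, \min_i \, (\vv{b}^{\T} \vv{v}_i)^2,
\]
and the second inequality follows from \eqref{eq: theta}.
\end{IEEEproof}

\vspace*{0.1cm}
Write $h = h(\Gr{G})$.

\vspace*{0.1cm}
{\em Step 1: The bounds.}
The matrix
\begin{equation}
\label{eq: M}
\mM \triangleq \mI - \frac{\mA}{\lambda_n}
\end{equation}
has the nonnegative eigenvalues $1-\lambda_i/\lambda_n$, so it represents $\Gr{G}$. Its row sums
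equal $h$. By Lemma~\ref{lemma: row sums},
\begin{equation}
\label{eq: pair}
\theta(\Gr{G}) \leq \frac{n}{h}, \qquad \theta(\CGr{G}) \geq h.
\end{equation}
By \eqref{eq: h}, these are the two bounds involving $\lambda_n$. By \eqref{eq: h complement},
the two bounds involving $\lambda_2$ are \eqref{eq: pair} for the graph $\CGr{G}$.

\vspace*{0.1cm}
{\em Step 2: The reverse inequalities.}
Let
\begin{equation}
\label{eq: P}
\mP = \mP(\Gr{G}) \triangleq \prod_{\xi} \, (\xi \, \mI - \mA),
\end{equation}
where $\xi$ runs over the distinct eigenvalues of $\mA$ that exceed $\lambda_n$. This
symmetric matrix acts as a positive scalar on the eigenspace of $\lambda_n$, and as zero on
the other eigenspaces. Hence
\[
\mP \succeq 0, \qquad \tr \mP > 0, \qquad \mP \one = \vv{0}, \qquad \mA \mP = \lambda_n \mP.
\]
We claim that \emph{if $\mP$ is constant on the edges of $\Gr{G}$, then both inequalities in
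\eqref{eq: pair} are equalities.} Denote the constant by $-p$. Each vertex $i$ has $d$ neighbors, so
\begin{equation}
\label{eq: diagonal}
\lambda_n P_{ii} = (\mA \mP)_{ii} = -dp, \qquad \text{that is,} \qquad P_{ii} = (h-1) \, p.
\end{equation}
In particular $p>0$, since $\tr \mP > 0$ and $h>1$. Therefore
\begin{equation}
\label{eq: N}
\mN \triangleq \frac{1}{h} \Bigl( \mJ + \frac{\mP}{p} \Bigr)
\end{equation}
is positive semidefinite, has ones on its diagonal, and vanishes on the edges of $\Gr{G}$.
So $\mN$ represents $\CGr{G}$, and its row sums equal $n/h$ because $\mP \one = \vv{0}$.
Lemma~\ref{lemma: row sums}, with $\Gr{H} = \CGr{G}$, gives $\theta(\CGr{G}) \leq h$ and
$\theta(\Gr{G}) \geq n/h$, which proves the claim.

\vspace*{0.1cm}
{\em Step 3: Items (a)--(c).}
As $\mP$ is a polynomial in $\mA$, we have $P_{\pi(i) \pi(j)} = P_{ij} = P_{ji}$ for every
automorphism $\pi$ of $\Gr{G}$. If $\Gr{G}$ is edge-transitive, then $\mP$ is thus constant on
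its edges, and Step~2 gives Item~(a). Item~(b) is Item~(a) for $\CGr{G}$.

If $\Gr{G}$ is strongly regular, then the linear span of $\mI, \mA, \mJ$ is closed under
multiplication, by \eqref{eq: srg}, $\mA \mJ = \mJ \mA = d \, \mJ$, and $\mJ^2 = n \mJ$.
It contains the adjacency matrices of $\Gr{G}$ and $\CGr{G}$, and hence also $\mP(\Gr{G})$ and
$\mP(\CGr{G})$. Every matrix in this span is constant on the edges of $\Gr{G}$, and constant
on the edges of $\CGr{G}$. Step~2 therefore applies to both graphs, which gives Item~(c).
\hfill $\blacksquare$

\subsection{Proofs for Section~\ref{subsection: srg}}

\subsubsection{Proof of Corollary~\ref{cor: closed form}}
\label{subsubsection: proof closed form}
By Item~(c) of Proposition~\ref{prop: main}, $\theta(\CGr{G}) = h(\Gr{G})$ and
$\theta(\Gr{G}) = n/h(\Gr{G})$. By \eqref{eq: srg}, each eigenvalue of $\mA$ on $\one^{\perp}$
is one of the roots $\tfrac12 (\lambda-\mu \pm t)$ of $x^2 + (\mu-\lambda) x + (\mu-d)$.
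The product of these roots is $\mu-d \leq 0$, so the negative number $\lambda_n$ is the
smaller root. Substituting $\lambda_n = -\tfrac12 (t+\mu-\lambda)$ into \eqref{eq: h} gives
\eqref{eq: closed form}.

If $m_{\pm}$ are the multiplicities of the two roots on $\one^{\perp}$, then
\[
0 = 2 \tr \mA = 2d + (n-1)(\lambda-\mu) + (m_{+} - m_{-}) \, t.
\]
If $2d+(n-1)(\lambda-\mu) \neq 0$, this forces $m_{+} \neq m_{-}$, so $t$ is rational, and so
are the values in \eqref{eq: closed form}.
\hfill $\blacksquare$

\vspace*{0.1cm}
\subsubsection{Proof of Corollary~\ref{cor: characterization}}
\label{subsubsection: proof characterization}
The bounds in \eqref{eq: bounds G} read $h(\CGr{G}) \leq \theta(\Gr{G}) \leq n/h(\Gr{G})$.
This gives the inequality, and Item~(c) of Proposition~\ref{prop: main} gives equality for
strongly regular graphs.

Conversely, suppose that $h(\Gr{G}) \, h(\CGr{G}) = n$. The matrices \eqref{eq: M} of $\Gr{G}$ and
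$\CGr{G}$ commute and are positive semidefinite, so their product
\[
\mathbf{Q} = \Bigl( \mI - \frac{\mA}{\lambda_n} \Bigr)
\Bigl( \mI + \frac{\mJ - \mI - \mA}{1+\lambda_2} \Bigr)
\]
is positive semidefinite. The diagonal entries of $\mathbf{Q}$ equal~1, because $\Gr{G}$ and
$\CGr{G}$ share no edge. Its eigenvalue on $\one$ is $h(\Gr{G}) \, h(\CGr{G}) = n = \tr \mathbf{Q}$,
so all its other eigenvalues vanish, and $\mathbf{Q} = \mJ$. Expanding the product, with
$\mA \mJ = d \, \mJ$, now expresses $\mA^2$ as a linear combination of $\mI$, $\mA$ and $\mJ$.
Hence, the number $(\mA^2)_{ij}$ of common neighbors of distinct vertices $i,j$ depends only
on whether they are adjacent, and $\Gr{G}$ is strongly regular.
\hfill $\blacksquare$

\end{document}
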